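\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\br}{\bm r}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bth}{\bm\theta}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bS}{\bm S}
\newcommand{\bX}{\bm X}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
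\newcommand{\op}{\mathrm{op}}

\title{Gradient-Flow Optimization Is Random-Effects Inference Only When the Kernel Is Frozen: Rigidity and Inadmissibility in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early-stopped gradient flow with a fixed kernel coincides with prediction in a Gaussian random-effects model. It is natural to hope that feature learning merely changes the law of the random effect. We prove that it does not. For any real-analytic model trained on squared error, either the tangent kernel is constant along every trajectory, or, for almost every initialization and training time, the fitted values are not a posterior mean under any random-effects law at any Gaussian noise level. A companion theorem shows that early stopping is equivalent to penalized least squares, for some penalty, only when the dynamics split into independent scalar equations. Gradient flow is therefore an admissible estimator when the kernel is frozen, and almost always inadmissible otherwise. For networks ending in a dense hidden layer, an explicit correction that rotates the residuals lowers the in-sample risk for every regression function. Under weak feature learning we compute the best uniform gain to leading order and construct the best approximating random-effects law. In an infinitely wide linear network that learns features, the gain is a fraction of the risk that does not shrink with the dimension.
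\end{abstract}

\section{Introduction}

Neural networks are trained by optimization, but they are often explained in the language of inference. Early stopping is described as a hidden penalty or an approximate posterior computation \citep{sjoberg,duvenaud}, and trained networks are compared with Bayesian predictors \citep{wilson,mingard}. If such a reading is correct, it is very useful. It supplies a likelihood for tuning, a measure of model complexity, and a guarantee that the trained predictor cannot be uniformly improved.

When the fitted values are linear in the responses, the reading is exact. \citet{ali} identified the quadratic penalty that reproduces least-squares gradient flow. \citet{yao} showed that gradient flow driven by a fixed positive semidefinite operator $\bH$ is, at each time $t$, the best linear unbiased predictor (BLUP) of a Gaussian random effect with covariance proportional to $\exp(t\bH)-\bI$. On this optimization--inference duality they built a score test and a restricted maximum likelihood (REML) stopping rule. The duality covers wide networks in the neural tangent kernel (NTK) regime \citep{jacot,lee}, which is also the setting of other recent data-driven stopping rules \citep{nguyen}. \citet{yao} pose its extension to feature learning, where the kernel moves, as an open direction.

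Less is known outside the fixed-kernel regime, and most of it concerns the end point of training. Diagonal networks converge to minimizers of explicit regularizers \citep{woodworth}, and \citet{li} relate this to commutativity of the parametrization. In the other direction, norms can fail to explain the limit in matrix factorization \citep{razin}, ridge penalties select the wrong interpolant when features are learned \citep{whittle}, and no nontrivial regularizer describes the limit for a single ReLU neuron \citep{vardi}. These results leave open whether an early-stopped network is a posterior mean under some non-Gaussian law that has not yet been found. The question studied here is which models have such a law.

We answer it for all real-analytic models, up to null sets of initializations and times. \emph{The duality holds if and only if the tangent kernel is constant during training}, and the Gaussian law of \citet{yao} is then the only possible one (Theorem~\ref{thm:rigid}). The candidate laws are arbitrary. They may be sparse, heavy-tailed, or induced by any prior on the weights, and they may depend on the design, the initialization and the time. We also determine when early stopping equals penalized least squares for some penalty. This happens exactly when training decouples into scalar problems in a fixed orthonormal basis (Theorem~\ref{thm:pen}). Standard networks satisfy neither condition (Corollary~\ref{cor:nets}).

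The failure has a statistical cost. Training with a frozen kernel is admissible, whereas training with a moving kernel is almost always dominated by an estimator that has smaller risk for \emph{every} regression function (Corollary~\ref{cor:adm}). Under weak feature learning, the largest uniform gain equals the squared distance to the nearest random-effects predictor, and we compute both to leading order (Theorem~\ref{thm:price}). Large width and high dimension do not remove the gap: it can remain a fixed fraction of the risk (Theorem~\ref{thm:wide}).

Our starting point is known. Posterior means and penalized estimators have symmetric Jacobians \citep{brown,gribonval}. Symmetry is necessary for admissibility of linear smoothers \citep{cohen}, and \citet{reehorst} used its failure to show that certain image denoisers have no explicit regularizer. We classify the gradient flows with this symmetry. Some of them are nonlinear, and excluding these takes a different argument, which continues the flow to complex responses and complex training times.

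Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the classification and its consequences for risk, and Section~\ref{sec:nets} applies them to neural networks. Section~\ref{sec:disc} discusses scope and open questions. All proofs are in the Supplementary Materials.

\section{Gradient-Flow Optimization with a Learned Training Operator}\label{sec:setup}

\subsection{Data Model and Notation}

We condition on the design $\bX$ and write the responses as
\[
\by=\bmu+\bm\varepsilon,\qquad \bmu=f_\star(\bX)\in\R^n,\qquad \bm\varepsilon\sim N(\bm0,\sigma^2\bI).
\]
Multivariate responses are stacked into one vector. An estimator is a map $f:\R^n\to\R^n$, with Jacobian $Df=(\partial f_i/\partial y_j)$ and risk $\cE(f;\bmu)=\E\|f(\by)-\bmu\|^2$. Its in-sample prediction risk is $\sigma^2+\cE(f;\bmu)/n$. It is \emph{admissible} if no estimator has risk at most as large for all $\bmu$ and smaller for some $\bmu$. ``Null'' and ``almost every'' refer to Lebesgue measure.

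\begin{definition}[Random-effects predictor]\label{def:re}
Let $\tau>0$, and let $\pi$ be a nonzero positive measure on $\R^n$ such that
\[
m(\by)=\int \exp\{-\|\by-\bmu\|^2/(2\tau^2)\}\,\pi(d\bmu)\le C\exp(C\|\by\|^2)
\]
for some $C$. The associated \emph{random-effects predictor} is
\[
\delta_{\pi,\tau}(\by)=\by+\tau^2\nabla\log m(\by).
\]
\end{definition}

Every probability law satisfies the growth bound, and so do the usual improper priors. For a probability law, $\delta_{\pi,\tau}(\by)=\E(\bmu\mid\by)$ in the working model with $\bmu\sim\pi$ and independent $N(\bm0,\tau^2\bI)$ noise. Gaussian $\pi$ gives the BLUP. The posterior mean of a Bayesian neural network at the training inputs is another instance, for any weight prior and any temperature.

Let $\E_\pi$ denote expectation in the working model with $\tau=\sigma$. The Bayes risk of $f$ exceeds the minimal Bayes risk by $\E_\pi\|f-\delta_{\pi,\sigma}\|^2$. Hence, if $f$ has finite Bayes risk, every estimator $\widetilde f$ satisfies
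\begin{equation}\label{eq:regret}
\int\{\cE(f;\bmu)-\cE(\widetilde f;\bmu)\}\,\pi(d\bmu)\le \E_\pi\|f(\by)-\delta_{\pi,\sigma}(\by)\|^2 .
\end{equation}
A uniform improvement on $f$ thus bounds from below the error of every random-effects approximation to $f$.

\subsection{Squared-Error Gradient Flow and the Moving Kernel}

A model is a map $F:\Theta\to\R^n$ from parameters to predictions on the training inputs.

\begin{condition}[Analytic model]\label{cond}
The set $\Theta\subset\R^p$ is open and connected, and $F$ is real-analytic.
\end{condition}

Let $\bJ(\bth)$ be the Jacobian of $F$ and $\bH(\bth)=\bJ(\bth)\bJ(\bth)^\top$ the tangent kernel. Gradient flow started at $\bth_0$ and its fitted values $f_t(\by)=F(\bth_t)$ satisfy
\begin{equation}\label{eq:flow}
\dot\bth_t=\bJ(\bth_t)^\top\br_t,\qquad \dot f_t=\bH(\bth_t)\br_t,\qquad \br_t=\by-f_t(\by).
\end{equation}
Write $f_0=F(\bth_0)$. The flow is stationary when $\by=f_0$, so for each $t$ the map $f_t$ is defined and analytic near $f_0$. If $\Theta=\R^p$, it is defined for all $\by$, since the decrease of the loss gives
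\begin{equation}\label{eq:energy}
\int_0^t\|\dot\bth_s\|^2ds\le\tfrac12\|\by-f_0\|^2,\qquad \|\by-f_t(\by)\|\le\|\by-f_0\|.
\end{equation}
The kernel moves according to
\[
\frac{d}{dt}H_{ij}(\bth_t)=\sum_kB_{ijk}(\bth_t)\,r_{t,k},\qquad B_{ijk}=\langle\nabla H_{ij},\nabla F_k\rangle .
\]
Here $B$ is the third-order kernel of \citet{huang}.

\begin{definition}[Frozen and separable dynamics]
The kernel is \emph{frozen} if it is constant along every trajectory, or equivalently if $B\equiv0$ on $\Theta$. The model is \emph{separable at} $\bth_0$ if, in some orthonormal basis of $\R^n$,
\begin{equation}\label{eq:sep}
f_{t,i}(\by)=\varphi_i(u_i(t)),\qquad \dot u_i=y_i-\varphi_i(u_i),\qquad u_i(0)=0,
\end{equation}
for each $t$ and all $\by$ near $f_0$. Each $\varphi_i$ is analytic near $0$, and either is constant or has $\varphi_i'(0)>0$.
\end{definition}

\begin{example}[Linear and kernel regression]
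If $F$ is affine, the kernel is frozen. On a finite sample, kernel regression and linearized networks are of this form.
\end{example}

\begin{example}[Diagonal networks]\label{ex:diag}
Let $F(\bm a,\bm b)=\bX(\bm a^{L}-\bm b^{L})$, with entrywise powers and integer depth $L\ge2$ \citep{woodworth}. When $\bX=\bI$, the model is separable, but its kernel is not frozen.
\end{example}

\begin{example}[Networks with a dense last hidden layer]\label{ex:dense}
Let
\[
F_i(\bth)=b_0+\sum_{l=1}^w a_l\,\phi\{\bm w_l^\top\bm\xi_i(\bm\vartheta)+b_l\},
\]
where $\bm\xi_i(\bm\vartheta)$ is the representation of the $i$-th input computed by the earlier layers, and all parameters are trained. Condition~\ref{cond} holds for dense, convolutional, residual and softmax-attention layers with activations such as tanh, softplus or GELU. A ReLU network agrees with a polynomial model near any parameter at which no preactivation vanishes.
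\end{example}

\section{Random-Effects Representation of Learned-Operator Training}\label{sec:main}

We first classify the models whose gradient flow is a random-effects predictor, and then those whose gradient flow is a penalized estimator. The last two subsections turn to risk.

\subsection{Gradient Flow as a Posterior Mean}

We say that \emph{the duality holds at} $(\bth_0,t)$ if $f_t=\delta_{\pi,\tau}$ on some neighborhood of $f_0$. The law $\pi$ and the noise level $\tau$ may depend on the model, the design, $\bth_0$ and $t$ in any way. They may not depend on $\by$.

\begin{theorem}[Rigidity of the optimization--inference duality]\label{thm:rigid}
Under Condition~\ref{cond}, exactly one of the following holds.
\begin{itemize}
\item[(a)] The kernel is frozen and the duality holds at every $(\bth_0,t)$. For each $\tau$, the representing law is unique up to a constant factor and equals
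\[
N\big(f_0,\ \tau^2[\exp\{t\bH(\bth_0)\}-\bI]\big).
\]
\item[(b)] The kernel is not frozen and, for almost every $\bth_0$, the duality fails at almost every $t>0$.
\end{itemize}
\end{theorem}

The theorem makes no assumption on the number of parameters, the rank of the kernel or the convergence of training. Its hardest case has a single observation. There the conclusion holds at every initialization.

\begin{proposition}[Scalar rigidity]\label{prop:scalar}
Let $h$ be real-analytic near $0$ with $h(0)>0$, and let $f(t,y)$ solve
\[
\partial_tf=h(f)(y-f),\qquad f(0,y)=0 .
\]
Suppose that, for a non-null set of times $t>0$, $f(t,\cdot)$ agrees near $0$ with a random-effects predictor. Then $h$ is constant.
\end{proposition}

The proof has three steps. A posterior mean is meromorphic in the response, and we show that the flow must then be meromorphic in time as well. This forces $h^2$ to be a polynomial of degree at most two, in the spirit of the classical theory of equations without movable branch points \citep{hille}. The remaining flows include the depth-two diagonal network. They are excluded because a posterior mean is monotone and has only simple poles with positive residues.

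\begin{remark}[Commuting operators]
\citet[Remark S1]{yao} extend their representation to commuting operators $\bH(s)$ by replacing $t\bH$ with $\int_0^t\bH(s)\,ds$. This defines a model for $\by$ when the operators are prescribed in advance. When they are learned, the integral depends on $\by$. In Example~\ref{ex:diag} with $\bX=\bI$ all the operators commute, yet alternative (b) holds.
\end{remark}

\subsection{Gradient Flow as Penalized Least Squares}

One can ask for less, namely a posterior mode in place of a posterior mean. We say that $f_t$ is \emph{penalized} if there is a function $\mathcal P:\R^n\to(-\infty,\infty]$, not identically infinite, such that
\[
f_t(\by)\in\arg\min_{\bm v}\big\{\tfrac12\|\by-\bm v\|^2+\mathcal P(\bm v)\big\}\qquad\text{for all $\by$ near $f_0$.}
\]
The penalty need not be convex or continuous, and it may depend on $\bth_0$ and $t$. A penalty on the parameters is covered by minimizing it over $\{\bth:F(\bth)=\bm v\}$.

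\begin{theorem}[When early stopping is explicit regularization]\label{thm:pen}
Under Condition~\ref{cond}, exactly one of the following holds.
\begin{itemize}
\item[(a)] At almost every $\bth_0$, the model is separable and $f_t$ is penalized for every $t>0$.
\item[(b)] At almost every $\bth_0$, for all but finitely many $t>0$, the Jacobian $Df_t$ is asymmetric at points arbitrarily close to $f_0$. For these $t$, $f_t$ is not penalized and the duality fails.
\end{itemize}
\end{theorem}

The proof shows that in case (a) the eigenspaces of the kernel do not move near a generic initialization. A penalty can thus account for a change in the speed at which fixed directions are learned, but not for the learning of new directions.

The main obstruction can be computed at initialization. In an eigenbasis of $\bH(\bth_0)$, with eigenvalues $\lambda_i$, the second derivatives $Q_{ijk}(t)=\partial_j\partial_kf_{t,i}(f_0)$ are
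\begin{equation}\label{eq:Q}
Q_{ijk}=B_{ijk}c_{ijk}+B_{ikj}c_{ikj},\qquad
c_{ijk}(t)=\int_0^t\!\!\int_0^s e^{-(t-s)\lambda_i-s\lambda_j-s'\lambda_k}\,ds'\,ds .
\end{equation}
Either representation requires $Q(t)$ to be symmetric in all three indices.

\subsection{Inadmissibility of Training with a Moving Kernel}

\begin{corollary}[Admissibility requires a frozen kernel]\label{cor:adm}
Assume Condition~\ref{cond} with $\Theta=\R^p$. If the kernel is frozen, $f_t$ is admissible for all $\bth_0$, $t$ and $\sigma$. Otherwise, for almost every $\bth_0$, almost every $t>0$ and every $\sigma>0$, there is an estimator $\widetilde f$ such that
\[
\inf_{\bmu\in K}\{\cE(f_t;\bmu)-\cE(\widetilde f;\bmu)\}>0\qquad\text{for every compact }K\subset\R^n .
\]
\end{corollary}

When the Jacobian is asymmetric, a dominating estimator can be written down. It applies an infinitesimal rotation to the residual vector. For a field $\omega(\by)$ of antisymmetric matrices, set
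\begin{equation}\label{eq:g}
g_\omega(\by)=\omega(\by)\{\by-f(\by)\}-\sigma^2\dv\omega(\by),\qquad (\dv\omega)_i=\sum_j\partial_j\omega_{ij}.
\end{equation}

\begin{proposition}[Residual rotation]\label{prop:rot}
Let $f$ have finite risk. Suppose that $\omega$ is smooth with compact support in an open set on which $f$ is smooth, or that $f$ and $\omega$ are polynomial. Then, for every $\bmu$,
\begin{equation}\label{eq:rot}
\cE(f+g_\omega;\bmu)-\cE(f;\bmu)=\E\big\{-2\sigma^2\Tr(\omega\,Df)+\|g_\omega\|^2\big\}.
\end{equation}
In particular, let $\Omega=Df^\top-Df$, and let $\chi\not\equiv0$ be smooth with compact support in an open set on which $f$ is smooth and $\Omega\ne0$. For $\omega=\epsilon\chi^2\Omega$ with $\epsilon>0$ small enough, $f+g_\omega$ has strictly smaller risk than $f$ at every $\bmu$.
\end{proposition}

\subsection{The Price of Weak Feature Learning}

We now measure the gap. Assume Condition~\ref{cond} with $\Theta=\R^p$, and center so that $f_0=\bm0$. Following \citet{chizat}, consider the rescaled model $\gamma^{-1}F(\bth_0+\gamma\bth)$, where $\gamma\in(0,1]$ is the strength of feature learning. Its gradient flow from $\bth=\bm0$ has fitted values
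\begin{equation}\label{eq:lazy}
f^\gamma_t(\by)=\gamma^{-1}f_t(\gamma\by)=\bS\by+\gamma\,\mathcal Q(\by)+O(\gamma^2\|\by\|^3),
\end{equation}
where $\bH=\bH(\bth_0)$, $\bS=\bI-\exp(-t\bH)$ and $\mathcal Q_i(\by)=\frac12\sum_{j,k}Q_{ijk}(t)y_jy_k$. By Taylor's theorem and \eqref{eq:energy}, the remainder bound holds for all $\by$. In the eigenbasis of $\bH$, define
\begin{equation}\label{eq:Delta}
\Delta=\frac{\sigma^4}{2}\,\min_{s}\sum_{i,j,k}e^{t(\lambda_j+\lambda_k)}\{Q_{ijk}(t)-s_{ijk}\}^2,
\end{equation}
where $s$ ranges over fully symmetric arrays. Thus $\Delta>0$ exactly when $Q(t)$ is not symmetric.

\begin{theorem}[Best uniform gain and best random-effects approximation]\label{thm:price}
Fix $\bth_0$, $t>0$ and $\sigma>0$, and suppose that $\bH$ is positive definite. As $\gamma\to0$, the following hold.
\begin{itemize}
\item[(i)] There is a polynomial correction $g^\gamma$ of degree at most three such that, uniformly in $\bmu$,
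\[
\cE(f_t^\gamma+g^\gamma;\bmu)=\cE(f_t^\gamma;\bmu)-\gamma^2\Delta+O\{\gamma^3(1+\|\bmu\|^6)\}.
\]
\item[(ii)] Let $\pi_0=N(\bm0,\sigma^2\{\exp(t\bH)-\bI\})$. There is a polynomial $P$ of degree at most three such that the probability law $\pi_\gamma\propto(1+\gamma P/2)^2\pi_0$ satisfies
\[
\E_{\pi_\gamma}\|f^\gamma_t-\delta_{\pi_\gamma,\sigma}\|^2=\gamma^2\Delta+o(\gamma^2).
\]
\end{itemize}
\end{theorem}

By \eqref{eq:regret}, each part shows that the other is sharp. No estimator gains more than $\gamma^2\Delta+o(\gamma^2)$ at all $\bmu$ simultaneously. No family of laws with bounded sixth moments approximates the flow with error below $\gamma^2\Delta-O(\gamma^3)$. To first order, feature learning therefore has two components. One skews the random effect of \citet{yao}. The other has no random-effects interpretation, and removing it gains the same amount for every regression function.

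\section{Application to Deep Learning}\label{sec:nets}

\subsection{Networks of Finite Width}

\begin{corollary}[Standard networks are neither Bayes nor penalized]\label{cor:nets}
Consider any of the following models.
\begin{itemize}
\item[(i)] Example~\ref{ex:dense} with $\phi$ and the $\bm\xi_i$ analytic everywhere, $\phi$ nonconstant, and $\bm\xi_1\not\equiv\bm\xi_2$.
\item[(ii)] A fully connected ReLU network with biases, restricted to initializations at which some unit of the last hidden layer is active on two inputs with different representations $\bm\xi_i$.
\item[(iii)] Example~\ref{ex:diag} with $L=2$, when two columns of $\bX$ are neither orthogonal nor parallel.
\end{itemize}
For almost every initialization and all but finitely many $t>0$, the array $Q(t)$ is not symmetric. Hence $f_t$ is neither a random-effects predictor nor penalized, and Proposition~\ref{prop:rot} lowers its risk at every $\bmu$.
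\end{corollary}

Depth and width are arbitrary in (i) and (ii). In (ii) the risk statement holds however the flow is continued through points of nondifferentiability, provided that the risk is finite. In (iii) the limit of training is described by an explicit regularizer \citep{woodworth,li}, but early stopping is not.

\subsection{Infinite Width and High Dimension}

The duality might still be recovered approximately as the width and the sample size grow. We show that it is not, in a two-layer linear network \citep{saxe}.

Let $\bX\in\R^{n\times d}$, and give each input $n$ responses. The response matrix is $Y=F_\star+E$, where $E$ has independent $N(0,\sigma^2/n)$ entries, and risk is measured in the Frobenius norm. The model is $\bX U^\top V$ with $U\in\R^{w\times d}$ and $V\in\R^{w\times n}$, initialized so that
\[
U^\top U=\bI,\qquad V^\top V=\bI,\qquad U^\top V=0 .
\]
The fitted values $F_t(Y)$ depend on the initialization only through these three matrices. They are therefore also the limit, as $w\to\infty$, under independent $N(0,1/w)$ weights, which is the feature-learning limit of \citet{yang}. As before, $F^\gamma_t(Y)=\gamma^{-1}F_t(\gamma Y)$.

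Rotate the samples so that $2\bX\bX^\top=\diag(\lambda_1,\dots,\lambda_n)$. Put $e_i(s)=e^{-s\lambda_i}$ and $v_i=1-e_i$, and define
\[
C_{ij}=\frac12\int_0^te_i(t-s)\Big\{v_iv_je_j+\lambda_ie_i\frac{v_j^2}{\lambda_j}\Big\}(s)\,ds,
\qquad \mathsf D=C^\top-C,\qquad \mathsf d=\frac{\|\mathsf D\|_F^2}{n^2},
\]
with $v_j^2/\lambda_j=0$ if $\lambda_j=0$. With $\circ$ denoting the entrywise product, let
\begin{align*}
\overline F(Y)&=\diag\{v_i(t)\}Y+\gamma^2(C\circ YY^\top)Y,\\
g(Y)&=(\mathsf D\circ YY^\top)\{Y-\overline F(Y)\}-\frac{\sigma^2}{n}\diag(\mathsf D\bm1)Y .
\end{align*}

\begin{theorem}[A gap proportional to the risk]\label{thm:wide}
Fix $b,\sigma,t>0$. There is $c>0$, depending only on these three numbers, with the following property. If $\|\bX\bX^\top\|_{\op}\le b$ and $0<\gamma^2\le c\,\mathsf d$, then there is $\epsilon>0$ such that, for every $F_\star$ with $\|F_\star\|_{\op}\le b$,
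\[
\cE(F^\gamma_t+\epsilon g;F_\star)\le\cE(F^\gamma_t;F_\star)-c\,\gamma^4\mathsf d^2\,n,
\qquad \cE(F^\gamma_t;F_\star)\le n/c .
\]
Consequently, $\E_\pi\|F_t^\gamma(Y)-\E_\pi(F_\star\mid Y)\|_F^2\ge c\,\gamma^4\mathsf d^2\,n$ for every probability law $\pi$ on such signals.
\end{theorem}

Expanding the integral gives $\mathsf D_{ij}=\lambda_i\lambda_j(\lambda_j-\lambda_i)t^4/24+O(t^5)$. Suppose that the empirical law of the $\lambda_i$ converges to a law whose support contains two positive points, as it does for normalized Gaussian designs with $d/n$ tending to a positive constant. Then $\mathsf d$ converges to an analytic function of $t$ that is positive outside a discrete set. For all other $t$, and a small fixed $\gamma$, the relative gain stays bounded away from zero as $n\to\infty$.

\begin{remark}[Strong feature learning]
A gain of order $n$ also occurs with no restriction on the strength of feature learning. Take Example~\ref{ex:diag} with $\bX=\bI$ and $\bm a=\bm b=\alpha\bm1$ for any $\alpha>0$. All coordinates follow the same scalar flow \eqref{eq:sep}, with $\varphi'''(0)=2L^4(2L-2)(3L-4)\alpha^{4L-6}>0$. Apply Proposition~\ref{prop:scalar} and the proof of Corollary~\ref{cor:adm} to each coordinate. For almost every $t$, the risk can be lowered by $cn$ uniformly over $\bmu\in[-b,b]^n$, with $c>0$ independent of $n$.
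\end{remark}

\section{Discussion}\label{sec:disc}

The fixed-operator assumption of \citet{yao} is necessary for their duality as well as sufficient. Three nested classes of dynamics emerge. Frozen kernels give posterior means, separable dynamics give posterior modes, and all other analytic models generically give neither. A REML theory for feature learning therefore cannot rest on an exact random-effects model with independent Gaussian noise of constant variance. Theorem~\ref{thm:price} gives the best approximate model near the fixed-kernel regime, together with its unavoidable error.

Inadmissibility does not mean that feature learning is worse than kernel regression. The dominating estimators keep the trained network and correct its fitted values. The conclusion is that gradient flow loses some accuracy while learning features, whatever the truth may be. Our risk statements concern the training inputs, which is the relevant criterion when an early-stopped network is used as a denoiser \citep{ulyanov}. The constants in our lower bounds may be small, and we make no claim about the numerical size of the gain.

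Several questions remain. Theorems~\ref{thm:rigid} and~\ref{thm:pen} leave out null sets of initializations, and we have treated the infinite-width limit only for a linear network. We have not considered correlated or non-Gaussian working noise, averages over initializations, or classification losses. It would also be useful to know whether residual rotation has a counterpart for out-of-sample risk, and whether it can be built into the optimizer.

\begin{thebibliography}{99}\small
\bibitem[Ali et al.(2019)]{ali} Ali, A., Kolter, J. Z., and Tibshirani, R. J. (2019). A continuous-time view of early stopping for least squares regression. \emph{AISTATS}.
\bibitem[Brown(1971)]{brown} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903.
\bibitem[Chizat et al.(2019)]{chizat} Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. \emph{NeurIPS}.
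\bibitem[Cohen(1966)]{cohen} Cohen, A. (1966). All admissible linear estimates of the mean vector. \emph{Ann. Math. Statist.}, 37:458--463.
\bibitem[Duvenaud et al.(2016)]{duvenaud} Duvenaud, D., Maclaurin, D., and Adams, R. P. (2016). Early stopping as nonparametric variational inference. \emph{AISTATS}.
\bibitem[Gribonval and Nikolova(2020)]{gribonval} Gribonval, R. and Nikolova, M. (2020). A characterization of proximity operators. \emph{J. Math. Imaging Vision}, 62:773--789.
\bibitem[Hadamard(1892)]{hadamard} Hadamard, J. (1892). Essai sur l'\'etude des fonctions donn\'ees par leur d\'eveloppement de Taylor. \emph{J. Math. Pures Appl.}, 8:101--186.
\bibitem[Hille(1976)]{hille} Hille, E. (1976). \emph{Ordinary Differential Equations in the Complex Domain}. Wiley.
\bibitem[Huang and Yau(2020)]{huang} Huang, J. and Yau, H.-T. (2020). Dynamics of deep neural networks and neural tangent hierarchy. \emph{ICML}.
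\bibitem[Jacot et al.(2018)]{jacot} Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}.
\bibitem[Lee et al.(2019)]{lee} Lee, J., Xiao, L., Schoenholz, S., Bahri, Y., Novak, R., Sohl-Dickstein, J., and Pennington, J. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}.
\bibitem[Li et al.(2022)]{li} Li, Z., Wang, T., Lee, J. D., and Arora, S. (2022). Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. \emph{NeurIPS}.
\bibitem[Mingard et al.(2021)]{mingard} Mingard, C., Valle-P\'erez, G., Skalse, J., and Louis, A. A. (2021). Is SGD a Bayesian sampler? Well, almost. \emph{J. Mach. Learn. Res.}, 22(79).
\bibitem[Nguyen and M\"ucke(2026)]{nguyen} Nguyen, M. and M\"ucke, N. (2026). A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.
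\bibitem[Razin and Cohen(2020)]{razin} Razin, N. and Cohen, N. (2020). Implicit regularization in deep learning may not be explainable by norms. \emph{NeurIPS}.
\bibitem[Reehorst and Schniter(2019)]{reehorst} Reehorst, E. T. and Schniter, P. (2019). Regularization by denoising: Clarifications and new interpretations. \emph{IEEE Trans. Comput. Imaging}, 5:52--67.
\bibitem[Rothstein(1950)]{rothstein} Rothstein, W. (1950). Ein neuer Beweis des Hartogsschen Hauptsatzes und seine Ausdehnung auf meromorphe Funktionen. \emph{Math. Z.}, 53:84--95.
\bibitem[Saxe et al.(2014)]{saxe} Saxe, A. M., McClelland, J. L., and Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}.
\bibitem[Siu(1974)]{siu} Siu, Y.-T. (1974). \emph{Techniques of Extension of Analytic Objects}. Marcel Dekker.
\bibitem[Sj\"oberg and Ljung(1995)]{sjoberg} Sj\"oberg, J. and Ljung, L. (1995). Overtraining, regularization and searching for a minimum, with application to neural networks. \emph{Internat. J. Control}, 62:1391--1407.
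\bibitem[Stein(1981)]{stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151.
\bibitem[Ulyanov et al.(2018)]{ulyanov} Ulyanov, D., Vedaldi, A., and Lempitsky, V. (2018). Deep image prior. \emph{CVPR}.
\bibitem[Vardi and Shamir(2021)]{vardi} Vardi, G. and Shamir, O. (2021). Implicit regularization in ReLU networks with the square loss. \emph{COLT}.
\bibitem[Whittle et al.(2026)]{whittle} Whittle, G., Vaidhyanathan, P., Ziomek, J., Ares, N., and Osborne, M. A. (2026). Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180.
\bibitem[Wilson and Izmailov(2020)]{wilson} Wilson, A. G. and Izmailov, P. (2020). Bayesian deep learning and a probabilistic perspective of generalization. \emph{NeurIPS}.
\bibitem[Woodworth et al.(2020)]{woodworth} Woodworth, B., Gunasekar, S., Lee, J. D., Moroshko, E., Savarese, P., Golan, I., Soudry, D., and Srebro, N. (2020). Kernel and rich regimes in overparametrized models. \emph{COLT}.
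\bibitem[Yang and Hu(2021)]{yang} Yang, G. and Hu, E. J. (2021). Tensor programs IV: Feature learning in infinite-width neural networks. \emph{ICML}.
\bibitem[Yao et al.(2026)]{yao} Yao, M., Wang, R., Lin, X., Liu, L., and Liu, Z. (2026). Gradient-flow optimization as dynamic random-effects inference: Testing and early stopping with applications to deep learning. arXiv:2605.27991.
\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{section}{0}\setcounter{equation}{0}

\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{thm:rigid}}

We repeatedly use the fact that a real-analytic function on a connected open set either vanishes identically or has a null zero set. The proof relies on Proposition~\ref{prop:scalar} and on three lemmas, which are proved in the next three sections.

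\begin{lemma}\label{lem:re}
A random-effects predictor $\delta$ has a symmetric Jacobian. For any $\by_0$ and unit vector $\bm v$, the function $s\mapsto\bm v^\top\{\delta(\by_0+s\bm v)-\by_0\}$ is a scalar random-effects predictor. A scalar random-effects predictor is nondecreasing on $\R$ and extends meromorphically to $\CC$. Its poles are simple and nonreal, with positive residues. If it has finitely many poles, it is rational and $O(|s|)$ at infinity.
\end{lemma}

\begin{lemma}\label{lem:B}
Suppose that, for each $\bth_0$ in a non-null set, $Q(t)$ is symmetric for infinitely many $t$. Then at every $\bth\in\Theta$ the array $B$ is symmetric and, in an eigenbasis of $\bH(\bth)$, $B_{ijk}=0$ unless $\lambda_i=\lambda_j=\lambda_k$. If moreover $Q(t)=0$ for all $t$ at some $\bth_0$, then $B(\bth_0)=0$.
\end{lemma}

\begin{lemma}\label{lem:sep}
Suppose that, for each $\bth_0$ in a non-null set, $Df_t$ is symmetric near $f_0$ for infinitely many $t$. Then the model is separable at almost every $\bth_0\in\Theta$.
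\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
If the kernel is frozen, then $\by-f_t(\by)=\exp\{-t\bH(\bth_0)\}(\by-f_0)$. Since $m$ is analytic, $f_t=\delta_{\pi,\tau}$ near $f_0$ if and only if $m$ is proportional to the density of $N(f_0,\tau^2\exp\{t\bH(\bth_0)\})$. The law in (a) has this property. It is unique up to a factor, because $m(\by)\exp\{\|\by\|^2/(2\tau^2)\}$ is a Laplace transform of $\exp\{-\|\bmu\|^2/(2\tau^2)\}\pi(d\bmu)$.

Let $\Theta_+$ be the set of $\bth_0$ at which the duality holds for a non-null set of times. It remains to show that the kernel is frozen if $\Theta_+$ is not null. In that case Lemma~\ref{lem:re} verifies the hypotheses of Lemmas~\ref{lem:B} and~\ref{lem:sep}.

Take $\bth_0\in\Theta_+$ at which the model is separable, and a coordinate with $\varphi_i'(0)>0$. By \eqref{eq:sep}, $f_{t,i}-f_{0,i}$ solves the scalar equation of Proposition~\ref{prop:scalar}, with response $y_i-f_{0,i}$ and
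\[
h=\varphi_i'\circ(\varphi_i-f_{0,i})^{-1}.
\]
By Lemma~\ref{lem:re}, it agrees near $0$ with a scalar random-effects predictor for a non-null set of times. Hence $h$ is constant and $\varphi_i$ is affine. It follows that $f_t$ is affine near $f_0$ for every $t$, so $Q(t)=0$, and Lemma~\ref{lem:B} gives $B(\bth_0)=0$. The analytic function $B$ thus vanishes on a non-null set, and therefore on $\Theta$.
\end{proof}

\section{Proof of Lemma \ref{lem:re}}

\begin{proof}
Differentiating under the integral shows that $D\delta$ is $\tau^{-2}$ times the posterior covariance, so it is symmetric and positive semidefinite. The restriction of $m$ to the line $\by_0+s\bm v$ is a scalar Gaussian mixture with a positive mixing measure, and it obeys the growth bound. This proves the second claim.

In one dimension, $m$ is a Gaussian factor times an everywhere finite Laplace transform, so it is entire. It satisfies $|m(x+\mathrm iv)|\le m(x)\exp\{v^2/(2\tau^2)\}$, and hence has order at most two. The poles of $\delta(s)=s+\tau^2m'(s)/m(s)$ are the zeros of $m$. They are nonreal and simple, and each residue is $\tau^2$ times a multiplicity. If there are finitely many, Hadamard's factorization theorem makes $m$ a polynomial times the exponential of a polynomial of degree at most two. The last claim follows.
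\end{proof}

\section{Proof of Lemma \ref{lem:B}}

\begin{proof}
Expand \eqref{eq:flow} in powers of $\bz=\by-f_0$. Each Taylor coefficient of $\bth_t-\bth_0$ solves a linear equation with the symmetric matrix $-\bJ(\bth_0)^\top\bJ(\bth_0)$, forced by a polynomial in the coefficients of lower order. By induction, each Taylor coefficient of $f_t$ is a finite sum of terms $a\,t^le^{-\nu t}$ with $a$ and $\nu$ real. Such a sum has finitely many real zeros unless it is identically zero. The coefficients are also analytic in $\bth_0$. This gives the following principle.
\begin{itemize}
\item[$(\ast)$] Suppose that a fixed linear combination of Taylor coefficients of $f_t$ vanishes for infinitely many $t$, at each $\bth_0$ in a non-null set. Then it vanishes for all $t$ and all $\bth_0\in\Theta$.
\end{itemize}
In particular, $Q(t)$ is symmetric for all $t$ and $\bth_0$.

Fix $\bth_0$ and use an eigenbasis of $\bH(\bth_0)$. To first order in $\bz$, we have $r_{s,j}=e^{-s\lambda_j}z_j$ and $\bth_s-\bth_0=\sum_kz_k\nabla F_k\int_0^se^{-s'\lambda_k}ds'$. The quadratic part $f^{(2)}$ of the fitted values therefore solves
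\[
\dot f^{(2)}_{s,i}=-\lambda_if^{(2)}_{s,i}+\sum_{j,k}B_{ijk}z_jz_k\,e^{-s\lambda_j}\int_0^se^{-s'\lambda_k}ds',
\]
which gives \eqref{eq:Q}. The Laplace transform of $c_{ijk}$ at $\zeta>0$ is $\{(\zeta+\lambda_i)(\zeta+\lambda_j)(\zeta+\lambda_j+\lambda_k)\}^{-1}$. Hence
\begin{equation}\label{eq:lap}
(\zeta+\lambda_i)(\zeta+\lambda_j)(\zeta+\lambda_k)\int_0^\infty e^{-\zeta t}Q_{ijk}(t)\,dt
=\frac{B_{ijk}(\zeta+\lambda_k)+B_{ikj}(\zeta+\lambda_j)}{\zeta+\lambda_j+\lambda_k}.
\end{equation}
The left side is symmetric in $(i,j,k)$. Exchanging $i$ and $j$ and letting $\zeta\to\infty$ gives $B_{ijk}+B_{ikj}=B_{jik}+B_{jki}$. Since $B$ is symmetric in its first two indices, we get $B_{ikj}=B_{jki}$, so $B$ is fully symmetric. The right side of \eqref{eq:lap} now equals
\[
B_{ijk}\Big(1+\frac{\zeta}{\zeta+\lambda_j+\lambda_k}\Big).
\]
If $B_{ijk}\ne0$, its symmetry forces $\lambda_j+\lambda_k=\lambda_i+\lambda_k=\lambda_i+\lambda_j$. The same expression shows that $B(\bth_0)=0$ when $Q\equiv0$.
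\end{proof}

\section{Proof of Lemma \ref{lem:sep}}

\begin{proof}
Applying $(\ast)$ to each Taylor coefficient of $Df_t-Df_t^\top$ shows that $Df_t$ is symmetric near $f_0$ for all $t$ and $\bth_0$. Lemma~\ref{lem:B} also applies. Write $X_k$ for the vector field $\nabla F_k$, acting on functions by differentiation. Then $X_kF_i=H_{ik}$ and $X_kH_{ij}=B_{ijk}$.

\emph{Step 1: the eigenspaces do not move.} The number of distinct eigenvalues of $\bH(\bth)$ is the rank of the analytic matrix $(\Tr\bH^{a+b})_{0\le a,b<n}$. It is therefore maximal on an open set $\Theta'$ with null complement. On $\Theta'$ the multiplicities are locally constant, and the distinct eigenvalues $\nu_a$ and their projections $\Pi_a$ are locally analytic. Differentiating $\bH\Pi_b=\nu_b\Pi_b$ gives
\[
\Pi_a(X_k\bH)\Pi_b=(\nu_b-\nu_a)\,\Pi_a(X_k\Pi_b),\qquad a\ne b .
\]
The left side is zero by Lemma~\ref{lem:B}, so $(\bI-\Pi_b)X_k\Pi_b=0$. The matrix $X_k\Pi_b$ is symmetric, and $\Pi_b^2=\Pi_b$ gives $\Pi_b(X_k\Pi_b)\Pi_b=0$. Hence $X_k\Pi_b=0$.

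Fix $\bth_0\in\Theta'$, and use an eigenbasis of $\bH(\bth_0)$ from now on. Let $\mathcal O$ be the set of points reachable from $\bth_0$ inside $\Theta'$ along curves $\dot\bth=\sum_kc_k(s)X_k(\bth)$, with piecewise continuous $c_k$. The projections are constant along these curves, so $\bH$ is diagonal on $\mathcal O$. If a smooth function vanishes on $\mathcal O$, then so do its derivatives along the $X_k$.

\emph{Step 2: the coordinates do not interact.} Take $\bth\in\mathcal O$ as the initialization. After rescaling time, $f_t(F(\bth)+\bm u/t)$ is the value of $F$ at time one along
\[
\dot{\bm\eta}=\bJ(\bm\eta)^\top[\bm u-t\{F(\bm\eta)-F(\bth)\}],\qquad \bm\eta(0)=\bth .
\]
This value is analytic in $(t,\bm u)$ near the origin. Its Jacobian in $\bm u$ is symmetric for $t>0$, and hence for $t=0$. At $t=0$ the value is
\[
\Gamma(\bm u)=\sum_{m\ge0}\frac1{m!}\Big(\sum_ku_kX_k\Big)^mF(\bth).
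\]
Let $k\ne i$. Since $X_iF_k=0$ on $\mathcal O$, the function $\Gamma_k$ is constant on the $i$-th coordinate axis. By symmetry, $\partial_k\Gamma_i=\partial_i\Gamma_k=0$ on that axis. Taking the coefficient of $u_i^m$ gives
\[
\sum_{l=0}^mX_i^{m-l}X_kX_i^{l}F_i=0\qquad\text{on }\mathcal O .
\]
By induction on $m$, the terms with $l<m$ vanish. Therefore
\begin{equation}\label{eq:nointer}
X_kX_i^mF_i=0\quad\text{on }\mathcal O,\qquad k\ne i,\ m\ge0 .
\end{equation}

\emph{Step 3: integration.} Fix $t$, and take $\by$ so close to $f_0$ that the flow from $\bth_0$ stays in a small neighborhood of $\bth_0$ on $[0,t]$. Put $u_i(s)=\int_0^sr_{s',i}\,ds'$ and $G_m(s)=X_i^mF_i(\bth_s)$. Analyticity gives $|G_m|\le C^{m+1}m!$, and \eqref{eq:nointer} gives $\dot G_m=\dot u_iG_{m+1}$. For $\by$ close enough to $f_0$, the series
\[
\sum_{m\ge0}G_m(s)\frac{\{u_i(t)-u_i(s)\}^m}{m!}
\]
can be differentiated termwise in $s$, and its derivative is zero. Comparing $s=t$ with $s=0$ gives $f_{t,i}=\varphi_i(u_i(t))$, where $\varphi_i(u)=\sum_mX_i^mF_i(\bth_0)u^m/m!$. Finally, $\varphi_i'(0)=\|\nabla F_i(\bth_0)\|^2$, and $\varphi_i$ is constant if this is zero. This proves \eqref{eq:sep}.
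\end{proof}

\section{Proof of Proposition \ref{prop:scalar}}

We use two classical theorems.

\medskip\noindent\emph{Hadamard's theorem on radii of meromorphy} \citep{hadamard}. Let $\sum_ja_jy^j$ have positive radius of convergence. Let $R_l\in(0,\infty]$ be the radius of the largest disc about $0$ to which it extends meromorphically with at most $l$ poles, counted with multiplicity. Put $A_{j,l}=\det(a_{j+\alpha+\beta})_{0\le\alpha,\beta<l}$. Then
\[
\limsup_{j\to\infty}|A_{j,l}|^{1/j}=(R_0R_1\cdots R_{l-1})^{-1}.
\]

\noindent\emph{Rothstein's theorem} \citep{rothstein,siu}. Let $f$ be holomorphic on $\{|t|<T\}\times\{|y|<\eta\}$. If $f(t,\cdot)$ extends meromorphically to $\{|y|<R\}$ for every $|t|<T$, then $f$ extends meromorphically to $\{|t|<T\}\times\{|y|<R\}$.

\begin{proof}
\emph{Step 1: $f$ is meromorphic on $\CC^2$.} The solution with $y=0$ is identically zero. For each $T$, Gr\"onwall's inequality therefore shows that $f$ is holomorphic and bounded on $\{|t|<T\}\times\{|y|<\eta_T\}$, for some $\eta_T>0$. Write $f(t,y)=\sum_ja_j(t)y^j$. The $a_j$ are entire, and $|a_j(t)|\le C_T^{j+1}$ for $|t|<T$, with $C_T\ge1$.

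The functions $(jl)^{-1}\log|A_{j,l}(t)|$ are subharmonic or identically $-\infty$. Since $|A_{j,l}|\le l!\,C_T^{l(j+l)}$, they are at most $2\log C_T+1$ when $j\ge l$ and $|t|<T$. Define the Borel function
\[
W(t)=\limsup_{l\to\infty}\ \limsup_{j\to\infty}\ \frac1{jl}\log|A_{j,l}(t)| .
\]
The radii $R_l$ are nondecreasing. By Hadamard's theorem, $W(t)=-\infty$ if and only if $f(t,\cdot)$ extends meromorphically to $\CC$. By the hypothesis and Lemma~\ref{lem:re}, $W=-\infty$ on a subset of $\R$ of positive measure.

Two applications of Fatou's lemma show that $W(t)$ is at most the integral of $W$ against the harmonic measure at $t$ of any disc or half-disc containing $t$. For nonreal $t$, use a large half-disc with its diameter on $\R$. Harmonic measure has positive density on the diameter, so $W(t)=-\infty$. For real $t$, use a disc centered at $t$. Thus $W\equiv-\infty$, and Rothstein's theorem, applied for all $T$ and $R$, proves the claim.

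\emph{Step 2: $h^2$ is a polynomial of degree at most two.} For small real $y\ne0$, put
\[
K_y(v)=\Big(1-\frac vy\Big)\exp\Big\{\int_0^v\frac{h(s)-h(y)}{h(s)(y-s)}\,ds\Big\},
\qquad\text{so that}\qquad
\frac{K_y'(v)}{K_y(v)}=-\frac{h(y)}{h(v)(y-v)} .
\]
The function $yK_y(v)$ is jointly holomorphic near the origin, where its $v$-derivative is $-1$. For small $y$, $K_y$ is therefore injective on a fixed disc that contains $0$ and $y$. Let $\Phi_y$ be its inverse. Then $\Phi_y(1)=0$, $\Phi_y(0)=y$ and $\Phi_y'(0)\ne0$.

The differential equation gives $K_y(f(t,y))=e^{-h(y)t}$ for real $t\ge0$, that is,
\begin{equation}\label{eq:koenigs}
f(t,y)=\Phi_y(e^{-h(y)t}).
\end{equation}
By Step 1, $f(\cdot,y)$ is meromorphic on $\CC$; it is not identically infinite because $f$ is holomorphic near $(0,y)$. The identity theorem extends \eqref{eq:koenigs} to a right half-plane, so $f(\cdot,y)$ has period $2\pi\mathrm i/h(y)$. Hence \eqref{eq:koenigs} extends $\Phi_y$ to a meromorphic function on $\CC$.

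Fix two such values $y_1\ne y_2$, and write $K_1,K_2,\Phi_1,\Phi_2$ for the corresponding functions. The germ $M=K_2\circ\Phi_1$ at $w=1$ satisfies
\[
\Phi_2\circ M=\Phi_1,\qquad
\frac{M'(w)}{M(w)}=\frac{h(y_2)}{h(y_1)}\,\frac{y_1-\Phi_1(w)}{w\{y_2-\Phi_1(w)\}} .
\]
The last expression is holomorphic outside the discrete set $\Sigma=\Phi_1^{-1}(y_2)$. So $M$ continues along every path in $\CC\setminus\Sigma$, and any two branches differ by a constant factor $\zeta$. Both branches satisfy $\Phi_2\circ M=\Phi_1$, which gives $\Phi_2(\zeta\,\cdot)\equiv\Phi_2$. Since $\Phi_2'(0)\ne0$, we get $\zeta=1$. Thus $M$ is single-valued and holomorphic on $\CC\setminus\Sigma$.

At a point of $\Sigma$ we have $\Phi_2(M(w))\to y_2$. By the Casorati--Weierstrass theorem, an essential singularity there would force $\Phi_2\equiv y_2$. Hence $M$ is meromorphic on $\CC$. The same argument applies to $\widetilde M=K_1\circ\Phi_2$, and $\widetilde M\circ M$ is the identity on $\CC\setminus\Sigma$. So $M$ is injective on that set, and on $\CC$ by the open mapping theorem. It is therefore a M\"obius transformation, and $M/M'$ is a polynomial of degree at most two.

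Use $w=K_1(v)$ as a coordinate near $v=0$. By the formula for $K_y'/K_y$,
\[
h(v)(y_1-v)\frac{dw}{dv}=-h(y_1)\,w,\qquad h(v)(y_2-v)\frac{dw}{dv}=-h(y_2)\frac{M(w)}{M'(w)} .
\]
Taking linear combinations gives $h(v)\,dw/dv=\alpha(w)$ and $v\,h(v)\,dw/dv=\beta(w)$, for polynomials $\alpha=\sum_{j\le2}\alpha_jw^j$ and $\beta=\sum_{j\le2}\beta_jw^j$. Thus $\beta(w)-v\alpha(w)=0$. Differentiating this in $w$ gives $\beta'(w)-v\alpha'(w)=\alpha(w)\,dv/dw=h(v)$. The squared derivative of a quadratic at one of its roots is its discriminant, so
\[
h(v)^2=(\beta_1-v\alpha_1)^2-4(\beta_0-v\alpha_0)(\beta_2-v\alpha_2)=:q(v)=q_0+q_1v+q_2v^2 .
\]
The coefficients of $q$ are real because $h$ is real on the real axis.

\emph{Step 3: $q$ is constant.} Fix one time $t>0$ at which the hypothesis holds. Write $f(y)$ for the random-effects predictor that extends $f(t,\cdot)$. Put $r=y-f$ and, near $0$, $\kappa=h(f)$. Note that $r'(0)=e^{-th(0)}\in(0,1)$. For small real $y\ne0$,
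\[
t=\int_0^{f(y)}\frac{dv}{h(v)(y-v)},\qquad\text{and hence}\qquad \frac{f'}{\kappa r}=\int_0^{f(y)}\frac{dv}{h(v)(y-v)^2}.
\]
Since $q$ has degree at most two, $q(y)-q(v)=(y-v)\{q'(y)+q'(v)\}/2$. This gives
\[
\frac{d}{dv}\,\frac{h(v)}{y-v}=\frac{q(y)-q'(y)(y-v)/2}{h(v)(y-v)^2}.
\]
Integrating from $0$ to $f(y)$, we obtain
\begin{equation}\label{eq:yode}
q(y)f'=\kappa^2+\kappa\,r\,\ell,\qquad \kappa^2=q(f),\qquad \ell(y)=\frac t2q'(y)-\frac{h(0)}y .
\end{equation}
In particular, $\kappa=\{q(y)f'-q(f)\}/(r\ell)$ extends meromorphically to $\CC$, and \eqref{eq:yode} holds there. We exclude three cases, using Lemma~\ref{lem:re} in each.

Suppose $q_2=0$ and $q_1\ne0$. Then $\kappa^2=q_0+q_1f$ shows that $f$ has no simple poles. So $f$ has no poles and is affine, with nonzero slope. But then $\kappa^2$ has a simple zero, which is impossible.

Suppose $q_2<0$. The solution of $\varphi''=q'(\varphi)/2$ with $\varphi(0)=0$ and $\varphi'(0)=h(0)$ is periodic and nonconstant, and it satisfies $\varphi'=h(\varphi)$ near $0$. Let $u_s(y)$ solve $\dot u=y-\varphi(u)$ with $u_0=0$. Then $f(y)=\varphi(u_t(y))$ near $0$, and hence on $\R$ by analyticity. Since $u_t(y)=ty+O(1)$, the function $f$ is not monotone. This is a contradiction.

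Suppose $q_2>0$. Let $y_*$ be a pole of $f$ with $q(y_*)\ne0$, and let $\rho>0$ be its residue. At $y_*$, the ratio $\kappa/f$ tends to a limit $a\in\{\pm\sqrt{q_2}\}$. Comparing coefficients of $(y-y_*)^{-2}$ in \eqref{eq:yode} gives
\[
\frac1\rho=\Xi_a(y_*),\qquad \Xi_a(y)=\frac{a\ell(y)-a^2}{q(y)}=\frac{at}{y}+O(|y|^{-2}).
\]
The rational function $\Xi_a$ has real coefficients and is injective near infinity. As $\rho$ is real, $\Xi_a(\overline y_*)=\Xi_a(y_*)$. A pole of large modulus would therefore be real, which is impossible. Hence $f$ has finitely many poles. It follows that $f$ and $\kappa$ are rational and $O(|y|)$ at infinity.

Let $\varsigma=\lim_{y\to\infty}f(y)/y$. Choose $a\in\{\pm\sqrt{q_2}\}$ so that the rational function $Z=\kappa+af+q_1/(2a)$ is nonzero at $0$. This is possible because the two choices sum to $2h(0)$ there. From \eqref{eq:yode},
\[
\frac{Z'}{Z}=\frac{af'}{\kappa}=\frac{a(\kappa+r\ell)}{q(y)},\qquad
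\frac{r'}{r}=\frac{q_1+q_2(y+f)-\kappa\ell}{q(y)} .
\]
The logarithmic derivative of a nonzero rational function vanishes at infinity. The first expression tends to $at(1-\varsigma)$, so $\varsigma=1$. The second tends to $-t\lim\kappa/y$, whose square is $t^2q_2\varsigma^2$, so $\varsigma=0$. This contradiction leaves only $q_1=q_2=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:pen}}

\begin{proof}
Suppose that $f_t$ is penalized. For $\by$ near $f_0$, $f_t(\by)$ attains the supremum defining the convex function
\[
\Psi(\by)=\sup_{\bm v}\{\by^\top\bm v-\|\bm v\|^2/2-\mathcal P(\bm v)\},
\]
so it is a subgradient of $\Psi$. A convex function with a continuous selection of subgradients is differentiable. Hence $f_t=\nabla\Psi$, and $Df_t$ is symmetric near $f_0$. The duality implies the same symmetry by Lemma~\ref{lem:re}. Thus the second sentence of (b) follows from the first, and the two alternatives exclude each other.

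If (b) fails, Lemma~\ref{lem:sep} shows that the model is separable at almost every $\bth_0$. At such a point, $f_{t,i}$ depends only on $y_i$. It is either constant or has derivative $1-\exp\{-t\varphi_i'(0)\}>0$ at $f_{0,i}$. So $f_t=\nabla\Psi$ on a small closed cube about $f_0$, with $\Psi$ convex. Set $\Psi=\infty$ outside the cube, and let $\Psi^*$ be its convex conjugate. Then $\mathcal P(\bm v)=\Psi^*(\bm v)-\|\bm v\|^2/2$ is the required penalty.
\end{proof}

\section{Proof of Corollary \ref{cor:adm}}

\begin{proof}
If the kernel is frozen, Theorem~\ref{thm:rigid}(a) with $\tau=\sigma$ shows that $f_t$ is the essentially unique Bayes rule for a proper prior, with finite Bayes risk. It is therefore admissible.

For the converse we use the complete class theorem of \citet[Theorem 3.1.1]{brown}: an admissible estimator of a normal mean under squared error equals $\by+\sigma^2\nabla\log m(\by)$ almost everywhere, where $m$ is the everywhere finite convolution of the noise density with a nonzero positive measure. If $f_t$ is admissible, the equality holds everywhere by continuity. Then \eqref{eq:energy} gives $\|\nabla\log m(\by)\|\le\|\by-f_0\|/\sigma^2$. So $m$ satisfies the growth bound of Definition~\ref{def:re}, and the duality holds at $(\bth_0,t)$.

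Whenever the duality fails, $f_t$ is thus dominated by some $\overline f$ that differs from it on a set of positive measure. For $\widetilde f=(f_t+\overline f)/2$, the parallelogram identity gives
\[
\cE(f_t;\bmu)-\cE(\widetilde f;\bmu)\ge\tfrac14\E\|f_t(\by)-\overline f(\by)\|^2 .
\]
The right side is positive, and it is lower semicontinuous in $\bmu$ by Fatou's lemma. It is therefore bounded away from zero on compact sets. Theorem~\ref{thm:rigid}(b) completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:rot}}

\begin{proof}
Write $\br=\by-f(\by)$, so that $f-\bmu=\bm\varepsilon-\br$. Let $g$ be polynomial, or smooth with compact support. Gaussian integration by parts \citep{stein} gives
\begin{equation}\label{eq:stein}
\cE(f+g;\bmu)-\cE(f;\bmu)=\E\{2\sigma^2\dv g-2\br^\top g+\|g\|^2\}.
\end{equation}
By antisymmetry, $\sum_{i,j}\partial_i\partial_j\omega_{ij}=0$ and $\br^\top\omega\br=0$. Hence
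\[
\dv g_\omega=\sum_{i,j}(\partial_i\omega_{ij})r_j+\sum_{i,j}\omega_{ij}\partial_ir_j,\qquad
\br^\top g_\omega=\sigma^2\sum_{i,j}(\partial_i\omega_{ij})r_j .
\]
Since $\Tr\omega=0$, we get $\sigma^2\dv g_\omega-\br^\top g_\omega=-\sigma^2\Tr(\omega Df)$. This proves \eqref{eq:rot}.

For $\omega=\epsilon\chi^2\Omega$, we have $2\Tr(\omega Df)=\epsilon\chi^2\|\Omega\|_F^2\ge c\,\epsilon\chi^2$ and $\|g_\omega\|^2\le C\epsilon^2\chi^2$. Here $c,C>0$ do not depend on $\bmu$ or $\epsilon$. The right side of \eqref{eq:rot} is negative as soon as $\epsilon<c\sigma^2/C$.
\end{proof}

\section{Proof of Theorem \ref{thm:price}}

\begin{proof}
Let $\E_0$ denote expectation in the working model with law $\pi_0$. In that model, $\by\sim N(\bm0,\sigma^2e^{t\bH})$ and $\bmu\mid\by\sim N(\bS\by,\sigma^2\bS)$. For a polynomial vector field $g$, put $\mathcal Dg=\sigma^2\dv g-\by^\top e^{-t\bH}g$. For every polynomial $\chi$, integration by parts gives
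\begin{equation}\label{eq:ibp}
\E_0(\chi\,\mathcal Dg)=-\sigma^2\E_0(\nabla\chi^\top g).
\end{equation}

Let $\psi$ minimize $\E_0\|\mathcal Q-\nabla\psi\|^2$ among polynomials of degree at most three, and put $\mathcal Q^\perp=\mathcal Q-\nabla\psi$. The gradient lowers the Hermite degree by exactly one. So $\mathcal Q^\perp$ is orthogonal to the gradients of all polynomials, and \eqref{eq:ibp} with $\chi=\mathcal D\mathcal Q^\perp$ gives $\mathcal D\mathcal Q^\perp=0$.

The mean of $\mathcal Q$ is the gradient of a linear function, and $\mathcal Q$ has no component of Hermite degree one. For a symmetric matrix $(a_{jk})$, the variance of $\frac12\sum a_{jk}y_jy_k$ is $\frac12\sigma^4\sum a_{jk}^2e^{t(\lambda_j+\lambda_k)}$. Minimizing over the third derivatives of $\psi$ therefore gives $\E_0\|\mathcal Q^\perp\|^2=\Delta$.

\emph{Part (i).} The operator $\mathcal D\nabla$ maps the polynomials of degree at most four into themselves. By \eqref{eq:ibp}, its kernel consists of the constants and its values have mean zero. Counting dimensions, its range is the whole mean-zero subspace. The polynomial $N=2\mathcal Q^\top\mathcal Q^\perp-\|\mathcal Q^\perp\|^2$ has mean $\Delta$. We can thus solve $2\mathcal D\nabla\chi=N-\Delta$ with $\deg\chi\le4$. Set
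\[
g^\gamma=-\gamma\mathcal Q^\perp+\gamma^2\nabla\chi .
\]
By \eqref{eq:lazy}, the residual of $f_t^\gamma$ is $e^{-t\bH}\by-\gamma\mathcal Q+O(\gamma^2\|\by\|^3)$. The integrand in \eqref{eq:stein} is therefore
\[
-2\gamma\mathcal D\mathcal Q^\perp+\gamma^2(2\mathcal D\nabla\chi-N)+O\{\gamma^3(1+\|\by\|^6)\}
=-\gamma^2\Delta+O\{\gamma^3(1+\|\by\|^6)\}.
\]
Taking expectations under $N(\bmu,\sigma^2\bI)$ proves (i).

\emph{Part (ii).} The polynomials $\E_0\{P(\bmu)\mid\by\}$ and $P(\bS\by)$ have the same terms of top degree, and $\bS$ is invertible. So we can choose $P$ of degree at most three with $\E_0\{P(\bmu)\mid\by\}=\psi(\by)/\sigma^2$. Put
\[
w_\gamma(\by)=\E_0[\{1+\gamma P(\bmu)/2\}^2\mid\by]>0 .
\]
The marginal density of $\by$ under $\pi_\gamma$ is proportional to $w_\gamma$ times its density under $\pi_0$. Hence $\delta_{\pi_\gamma,\sigma}=\bS\by+\sigma^2\nabla w_\gamma/w_\gamma$, and
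\[
\frac{\E_{\pi_\gamma}\|f_t^\gamma-\delta_{\pi_\gamma,\sigma}\|^2}{\gamma^2}
=\frac1{\E_0w_\gamma}\,\E_0\bigg[w_\gamma\Big\|\frac{f_t^\gamma-\bS\by}{\gamma}-\frac{\sigma^2\nabla w_\gamma}{\gamma w_\gamma}\Big\|^2\bigg].
\]
As $\gamma\to0$, we have $\E_0w_\gamma\to1$, and the integrand tends pointwise to $\|\mathcal Q-\nabla\psi\|^2$. Moreover, $\nabla w_\gamma=\gamma\,\E_0\{(1+\gamma P/2)\bS\nabla P\mid\by\}$. The Cauchy--Schwarz inequality gives $\|\nabla w_\gamma\|^2/(\gamma^2w_\gamma)\le\E_0(\|\bS\nabla P\|^2\mid\by)$. Together with \eqref{eq:lazy}, this bounds the integrand by a fixed polynomial, and dominated convergence proves (ii).
\end{proof}

\section{Proof of Corollary \ref{cor:nets}}

\begin{proof}
It suffices to find one parameter value at which the conclusion of Lemma~\ref{lem:B} fails. Put $T_{ijk}=\nabla^2F_i[\nabla F_j,\nabla F_k]$. Then $B_{ijk}=T_{ijk}+T_{jik}$, so $B_{122}-B_{221}=T_{122}-T_{221}$.

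(i) Choose $\bm\vartheta$ with $\bm\xi_1\ne\bm\xi_2$, and let $G_{ij}=1+\bm\xi_i^\top\bm\xi_j$. Since $G_{11}+G_{22}-2G_{12}>0$, we may relabel the two inputs so that $G_{12}\ne G_{22}$. Set all $\bm w_l=\bm0$, set $a_l=0$ for $l\ge2$, and choose $b_1$ with $\phi(b_1)\phi'(b_1)\ne0$. At this point $\nabla_{\bm\vartheta}F_i=\bm0$. Evaluating $\phi$ and its derivatives at $b_1$, we get
\[
T_{ijk}=a_1\phi\,\phi'^2(G_{ij}+G_{ik})+a_1^3\phi''\phi'^2G_{ij}G_{ik}.
\]
Hence $B_{122}-B_{221}=a_1\phi\,\phi'^2(G_{12}-G_{22})+O(a_1^3)$, which is nonzero for small $a_1\ne0$.

(ii) Because of the biases, no preactivation vanishes at almost every initialization. Near such a point, $F$ equals one of finitely many polynomial maps on $\R^p$, obtained by fixing the activation pattern. Suppose that the first unit is active on the first two inputs and that $\bm\xi_1\ne\bm\xi_2$. The calculation in (i) then applies to this polynomial map, with $\phi(s)=s$ for the first unit. The other units contribute nothing to $T$ when their $a_l$ vanish. Since $Q(t)$ depends only on the germ of $F$ at $\bth_0$, the claim follows.

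(iii) Let $\bm x^{(l)}$ be the columns of $\bX$. Direct differentiation gives
\[
\bH=4\sum_l(a_l^2+b_l^2)\,\bm x^{(l)}\bm x^{(l)\top},\qquad B=16\sum_l(a_l^2-b_l^2)\,(\bm x^{(l)})^{\otimes3}.
\]
Take $a_1^2\ne b_1^2$ and $a_l=b_l$ for $l\ge2$. The conclusion of Lemma~\ref{lem:B} would make $\bm x^{(1)}$ an eigenvector of $\bH$ for all values of $a_2,a_3,\dots$. Every other column would then be orthogonal or parallel to $\bm x^{(1)}$. After relabeling the columns, this contradicts the assumption.
\end{proof}

\section{Proof of Theorem \ref{thm:wide}}

In this section, $c_0$ and $C_0$ denote positive constants that depend only on $(b,\sigma,t)$ and may change from line to line.

\begin{proof}
\emph{Step 1: a dimension-free expansion.} Put $G=\bX\bX^\top$, $R=Y-F$, $P=\bX U^\top U\bX^\top$ and $N=V^\top V$. Gradient flow is $\dot U=VR^\top\bX$ and $\dot V=U\bX^\top R$. Therefore
\[
\dot F=PR+GRN,\qquad \dot P=GRF^\top+FR^\top G,\qquad \dot N=R^\top F+F^\top R,
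\]
with initial value $(0,G,\bI)$. The solution $F$ is odd in $Y$, while $P$ and $N$ are even. Writing superscripts for the degree in $Y$, we find
\begin{gather*}
F^{(1)}=\diag(v_i)Y,\qquad R^{(1)}=\diag(e_i)Y,\\
P^{(2)}=\tfrac12F^{(1)}F^{(1)\top},\qquad N^{(2)}=Y^\top\diag(v_j^2/\lambda_j)Y,\\
F^{(3)}_t=\int_0^te^{-2(t-s)G}\{P_s^{(2)}R_s^{(1)}+GR_s^{(1)}N_s^{(2)}\}\,ds=(C\circ YY^\top)Y .
\end{gather*}

On bounded sets, the system is Lipschitz in the operator norm with constants independent of $n$, also for complex matrices. It is stationary when $Y=0$. By Gr\"onwall's inequality, $F_t(Y)$ is holomorphic with $\|F_t(Y)\|_{\op}\le1$ on a ball $\|Y\|_{\op}<2c_0$. Cauchy's estimates along $\zeta\mapsto\zeta Y$ then give
\[
\|F_t-F_t^{(1)}-F_t^{(3)}\|_F\le C_0\sqrt n\,\|Y\|_{\op}^5
\]
for $\|Y\|_{\op}\le c_0$, as well as $\|F_t^{(3)}\|_{\op}\le C_0\|Y\|_{\op}^3$ for all $Y$. The displayed bound extends to all real $Y$, because $\|F_t\|_F\le2\|Y\|_F$ by \eqref{eq:energy}. After rescaling,
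\begin{equation}\label{eq:rem}
\|F_t^\gamma-\overline F\|_F\le C_0\gamma^4\sqrt n\,\|Y\|_{\op}^5,\qquad \|F^\gamma_t\|_F\le2\|Y\|_F .
\end{equation}
The second inequality gives $\cE(F_t^\gamma;F_\star)\le C_0n$.

\emph{Step 2: the correction.} Put $W=YY^\top$ and $A=\mathsf D\circ W$. Let $\omega$ act on $n\times n$ matrices by left multiplication with the antisymmetric matrix $\epsilon A$. Since $\mathsf D_{ii}=0$, we have $\sum_j\partial A_{ij}/\partial Y_{j\alpha}=(\mathsf D\bm1)_iY_{i\alpha}$. So $\epsilon g$ is the correction \eqref{eq:g} for the polynomial estimator $\overline F$ and noise variance $\sigma^2/n$. For $i\ne j$,
\[
\sum_\alpha\frac{\partial\overline F_{j\alpha}}{\partial Y_{i\alpha}}
=\gamma^2C_{ji}\sum_\alpha(Y_{j\alpha}Y_{i\alpha}+W_{ji})=\gamma^2(n+1)C_{ji}W_{ij}.
\]
By the antisymmetry of $A$,
\[
\Tr(\omega\,D\overline F)=\epsilon\gamma^2(n+1)\sum_{i,j}A_{ij}C_{ji}W_{ij}=\tfrac12\epsilon\gamma^2(n+1)\|A\|_F^2 .
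\]
For $i\ne j$, the term $(EE^\top)_{ij}$ is orthogonal in $L^2$ to the other terms of $W_{ij}$, and it has second moment $\sigma^4/n$. Hence $\E\|A\|_F^2\ge n\sigma^4\mathsf d$ for every $F_\star$.

\emph{Step 3: the risk.} The matrix $C\circ W$ is an integral of terms $D_1WD_2$ with bounded diagonal matrices $D_1,D_2$. So $\|A\|_{\op}\le C_0\|Y\|^2_{\op}$. The entries of $\mathsf D$ are bounded, so $\gamma\le1$ once $c$ is small. All moments of $\|Y\|_{\op}$ are bounded uniformly in $n$, by the standard bound for Gaussian matrices. It follows that $\E\|g\|_F^2\le C_0n$.

Replacing $\overline F$ by $F^\gamma_t$ changes the risk difference by $2\epsilon\,\E\langle F_t^\gamma-\overline F,g\rangle$. By \eqref{eq:rem}, this is at most $C_0\epsilon\gamma^4n$. Proposition~\ref{prop:rot} now gives
\[
\cE(F_t^\gamma+\epsilon g;F_\star)-\cE(F_t^\gamma;F_\star)\le-n\epsilon\,(\sigma^6\gamma^2\mathsf d-C_0\epsilon-C_0\gamma^4).
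\]
If $\gamma^2\le\sigma^6\mathsf d/(3C_0)$, the choice $\epsilon=\sigma^6\gamma^2\mathsf d/(3C_0)$ makes the right side at most $-n\sigma^{12}\gamma^4\mathsf d^2/(9C_0)$. The statement about $\pi$ follows from \eqref{eq:regret}.
\end{proof}

\end{document}
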